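# Distributed Adaptive Summation and Optimization Beyond the Spectral Gap on Switching Weight-Balanced Digraphs

Claude

*Autonomous unpublished manuscript*

***Abstract*—This paper studies how many broadcast rounds $N$ labeled agents need to add their vectors, and hence to minimize a sum of costs, over switching weight-balanced digraphs. The agents know upper bounds on $N$ and on the flooding time $D$, and the switching is independent of their random choices. We give a randomized algorithm whose messages have the size of one vector and which uses no spectral information. It always attains the prescribed accuracy. For every $k$, its expected time is $\tilde O(1/\lambda_{k+1}+kD)$, where $\lambda_{k+1}$ bounds the $(k+1)$-th smallest eigenvalue of the symmetrized Laplacians from below. When the weights are bounded below, the connectivity window is bounded, and $N$ is known within a constant factor, the expected time is $\tilde O(N^{4/3})$, in place of the classical quadratic bound. In that setting, a header of $\tilde O(\sqrt N)$ words gives the nearly optimal time $\tilde O(N)$, with success probability $0.9$.**

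***Index Terms*—Distributed optimization, weight-balanced digraphs, switching networks, convergence time, randomized algorithms.**

## I. Introduction

In distributed optimization, a network of agents seeks a solution of

$$\min_{z\in\mathbb R^n}F(z)\triangleq\sum_{i=1}^N f_i(z),\tag{1}$$

where only agent $i$ has access to $f_i$. The network enters through one operation, the summation of local vectors such as gradients. Weight-balanced digraphs are a standard setting because consensus over them conserves sums [1]–[3].

The cost of a summation depends on what is assumed about the topology. On a fixed undirected graph, a number of rounds linear in $N$ suffices [4]. For switching balanced digraphs with weights at least $\alpha$ that are connected over every $B$ rounds, the classical bound is $O(BN^2\alpha^{-1}\log(1/\epsilon))$ [5]; see also the survey [6]. Smooth memoryless updates cannot avoid quadratic time, and [7] asks what can be gained from additional variables. The optimization method of [8], which is optimal as a function of the spectral gap, takes time proportional to the inverse gap. This can again be of order $N^2$.

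Other techniques meet a similar barrier. Flooding the inputs one by one takes $O(N^2)$ rounds [9]. Network coding saves a logarithmic factor with short messages, and reaches linear time with headers of order $N$ [10], [11]. Random sketches need only a flood, but their length grows as the inverse square of the relative error [12], [13]. The closest result known to us is that of Hou et al. [14]. They obtain sublinear times on undirected networks of small diameter in which a connected spanning subgraph persists for a constant number of rounds. On general digraphs with unknown out-degrees, exact counting with short messages takes nearly linear time even at diameter two [15].

Our starting point is the work of Yue, Baldi, Cao and De Schutter [1]. It combines weight balance with adaptation of only a few gains, in order to handle non-convex local costs without knowing the Laplacian spectrum, and it asks for discrete-time counterparts. We show that in discrete time, balance and a few large gains can remove the spectral gap from the *convergence time* itself. Each agent occasionally withdraws a large multiple of its residual. The withdrawal is unbiased, so what remains is independent noise, which a balanced network removes in all but its few slow directions.

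Assume that the agents are labeled, that they know bounds on $N$ and on the flooding time $D$, and that the switching is independent of their coins. We prove the following.

1. The expected summation time is $\tilde O(1/\lambda_{k+1}+kD)$, simultaneously for all $k$ (Theorems 1 and 2).
2. Under the weight and connectivity conditions above, with $D=O(BN)$, it is $\tilde O(B\alpha^{-1/3}N^{4/3})$ (Theorem 3).
3. The exponent $4/3$ also holds for connected undirected graphs of arbitrary degrees, if each graph lasts for three exchanges (Theorem 4).
4. With known $\alpha$, and $N$ known within a constant factor, headers of $\tilde O(\sqrt{N/\alpha})$ words give $\tilde O(BN)$ rounds with probability $0.9$. This time is optimal up to logarithms (Theorem 5).

Corollary 1 applies the first three results to (1), for smooth and strongly convex $F$ with possibly non-convex $f_i$. To our knowledge, the second result is the first polynomial improvement of the quadratic bound for high-accuracy summation over switching balanced digraphs with short messages. We do not prove that $4/3$ is the best exponent for such messages.

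Several ingredients are borrowed. The plan of concentrating data at a few agents and then flooding it appears in [14], [16]. Inverse-probability weighting is due to [17], squared-norm sampling is standard in randomized linear algebra [18], and the sum-preserving rounding comes from [19]. The new elements are the feedback law, its analysis through the Frobenius norm of the network's transition matrix, and the resulting bounds.

## II. Preliminaries and Problem Setup

### A. Notations

The Euclidean and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$. The all-ones vector is $\mathbf 1$, and the $i$-th unit vector is $\mathbf e_i$. We write $A^{\rm s}=(A+A^T)/2$. Singular values $\sigma_j(A)$ are listed in nonincreasing order, and eigenvalues $\lambda_j(A)$ of a symmetric matrix in nondecreasing order. Vectors $r_1,\dots,r_N\in\mathbb R^n$ are stacked as the rows of a matrix $r$. The symbol $O(\cdot)$ hides absolute constants, and $\tilde O(\cdot)$ also hides logarithms of the size bound and of the inverse accuracy.

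### B. Graph Theory and Technical Lemmas

In round $t=0,1,\dots$, the $N\ge2$ agents are connected by a digra" $\mathcal G(t)$ with weights $w_{ij}(t)\ge0$. Agent $i$ hears agent $j\ne i$ exactly when $w_{ij}(t)>0$. The Laplacian has entries $\mathcal L_{ij}=-w_{ij}$ for $i\neq j$ and $\mathcal L_{ii}=\sum_{j\ne i}w_{ij}$. The digraph is *weight-balanced* if $\mathbf 1^T\mathcal L=0$. We will often use that a doubly stochastic matrix has operator norm one.

*Lemma 1:* If $\mathbf 1^T\mathcal L=0$ and all $\mathcal L_{ii}\le1/2$, then $P=\mathbf I-\mathcal L$ is doubly stochastic and

$$\|x\|^2-\|Px\|^2\ \ge\ x^T\mathcal L^{\rm s}x=\tfrac12\sum_{i\ne j}w_{ij}(x_i-x_j)^2.\tag{2}$$

*Proof.* The matrix $A=\mathbf I-2\mathcal L$ is doubly stochastic, and $P=(\mathbf I+A)/2$. Since $\|Ax\|\le\|x\|$, we get $\|Px\|^2\le\frac12(\|x\|^2+x^TAx)=\|x\|^2-x^T\mathcal Lx$. The equality in (2) follows by expanding the squares and using balance. ∎

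*Lemma 2 ([20, Sect. 3.3]):* For $N\times N$ matrices $A_1,\dots,A_\ell$,

$$\|A_\ell\cdots A_1\|_F^2\le\sum_{j=1}^N\prod_{l=1}^{\ell}\sigma_j(A_l)^2 .$$

This is Horn's product inequality, combined with the fact that weak log-majorization implies weak majorization.

### C. Problem Setup

In each round, every agent broadcasts one message. It receives the messages of its current in-neighbors together with the corresponding weights. It does not know its out-neighbors and receives no acknowledgments. Local arithmetic is exact, and each agent has private coins.

*Assumption 1:* Every $\mathcal G(t)$ is weight-balanced, with $\mathcal L_{ii}(t)\le1/2$. The sequence is arbitrary and unknown, but is fixed independently of the coins.

*Assumption 2:* The agents start together and have distinct labels of $O(\log\bar N)$ bits. They know integers $\bar N\ge N$ and $D$ such that a message released by any agent at any time, and relayed by everyone who has it, reaches all agents within $D$ rounds.

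The next condition, essentially that of [5], is used only in Theorems 3 and 5.

*Assumption 3:* All positive weights are at least $\alpha$, and the union of any $B$ consecutive digraphs is strongly connected.

*Remark 1:* Under Assumption 3, a flood gains an agent in every $B$ rounds, so $D=B\bar N$ is admissible. Anonymous agents can draw labels at random, at the price of a polynomially small probability of collision.

In the *summation problem*, agent $i$ holds $u_i\in\mathbb R^n$ with $\|u_i\|\le1$, and $\epsilon\in(0,1)$ is given. All agents must output one common vector $S$ with $\|S-\sum_iu_i\|\le\epsilon$. A *word* has $O(\log(n\bar ND/\epsilon))$ bits. We put $\Lambda=\log_2(\bar N/\epsilon)$.

With $P(t)=\mathbf I-\mathcal L(t)$, define

$$R(s)=\sup_{t\ge0}\|P(t+s-1)\cdots P(t)\|_F^2,\qquad T^*=\min_{s\ge1}\{s+D\,R(s)\}.\tag{3}$$

The function $R$ is nonincreasing, and $1\le R(s)\le N$. It measures how many directions survive $s$ rounds of consensus. The agents know neither $R$ nor $T^*$.

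## III. Adaptive Summation for Weight-Balanced Digraphs

Agent $i$ keeps a *residual* $r_i$, initially $u_i$, and a *deposit* $b_i$, initially $0$. The algorithm has epochs $e=0,\dots,J$, with

$$J=\lceil\log_2(2\bar N^2/\epsilon)\rceil,\qquad \tau_e=2^{-e}\sqrt{\bar N},\qquad \eta=\frac{\tau_J}{8\bar N^2D}.$$

Let $[v]$ be $v$ rounded to the grid $(\eta/\sqrt n)\mathbb Z^n$, so that $\|v-[v]\|\le\eta$. A *mixing round* is the update

$$r_i\leftarrow r_i-\sum_{j\ne i}w_{ij}(t)\big([r_i]-[r_j]\big).\tag{4}$$

In epoch $e$, agent $i$ associates with its current residual the probability

$$p_i=\min\Big\{1,\ \max\Big\{\frac{\|r_i\|^2}{\tau_e^2},\ \frac1{\bar N}\Big\}\Big\}.\tag{5}$$

An epoch consists of two steps. All coins are fresh and independent.

**i) Mixing.** For $m=1,2,4,\dots$, execute the following *pass*. Perform $mD$ mixing rounds. Then each agent raises a flag with probability $p_i/m$. The logical OR of the flags is flooded for $D$ rounds, during which the residuals are frozen. Leave the loop if no flag was raised or if $m\ge\bar N$.

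**ii) Withdrawal.** With probability $p_i$, agent $i$ *fires*:

$$(r_i,\ b_i)\leftarrow\Big(r_i-\frac{r_i}{p_i},\ \ b_i+\frac{r_i}{p_i}\Big).\tag{6}$$

This step takes no communication.

An agent that has ever fired is called a *holder*. One further step follows epoch $J$.

**iii) Collection.** In each block of $D$ rounds, every holder not yet counted offers its label and $[b_i]$. All agents relay the offer with the largest label they have seen in that block. At the end of the block, everyone knows the winning offer and adds its vector to $S$, which starts at $0$. A block without offers ends the algorithm.

The gain $1/p_i$ in (6) can be as large as $\bar N$. A firing agent thus withdraws on behalf of many others and is left with a large residual of the opposite sign. We first show that this never harms the accuracy.

By balance, (4) has the form

$$r\leftarrow P(t)r+\omega,\qquad \mathbf 1^T\omega=0,\qquad\|\omega_i\|\le\eta,\tag{7}$$

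where $\omega=\mathcal L(t)(r-[r])$. An epoch has fewer than $4\bar ND$ mixing rounds. The rounding error accumulated within it therefore has rows of norm at most $\tau_J/(2\bar N)$, and Frobenius norm at most $\tau_J$.

*Lemma 3:* For every outcome of the coins, all agents output the same $S$, and $\|S-\sum_iu_i\|\le\epsilon$. Each message has $n+O(1)$ words.

*Proof.* Both (6) and (7) preserve $\sum_i(r_i+b_i)=\sum_iu_i$.

Consider step ii) of epoch $e$. If $p_i=1$, the new residual is zero. Otherwise $\|r_i\|^2\le p_i\tau_e^2$, and the new residual has norm at most

$$\|r_i\|/p_i\le\tau_e/\sqrt{p_i}\le\sqrt{\bar N}\,\tau_e .$$

Step iii) gives every agent $S=\sum_i[b_i]$. The error is thus at most $N\sqrt{\bar N}\tau_J+N\eta\le\epsilon$.

Mixing forms convex combinations up to the rounding error, so $\|r_i\|\le\bar N+1$ at all times. Each increment of $b_i$ is a difference of two residuals, so $\|b_i\|\le2(J+1)(\bar N+1)$. Hence every transmitted coordinate fits in a word. ∎

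It remains to bound the number of passes and firings. Fix a power of two $K$, used only in the analysis. Let epoch $e$ begin at time $t_e$ with residual matrix $r^e$.

Given $t_e$, the rounds that each pass would occupy are determined. Let $\Psi_e$ be the time-ordered product of $P(t)$ over the mixing rounds of passes $1,2,4,\dots,K$, whether or not these passes are executed. This product contains a block of $KD$ consecutive factors, and the other factors have norm one. Thus $\|\Psi_e\|_F^2\le R(KD)$. Define

$$X_e=3+2\|\Psi_er^e\|_F^2/\tau_e^2 .$$

At the end of any executed pass $m\ge K$, we have $\|r\|_F\le\|\Psi_er^e\|_F+\tau_e$. Therefore (5) gives

$$\sum_ip_i\le1+\|r\|_F^2/\tau_e^2\le X_e.\tag{8}$$

The next lemma is the key estimate.

*Lemma 4:* For every $e$, $\ \mathbb EX_e\le3+8R(KD)$.

*Proof.* For $e=0$, we have $\|r^0\|_F^2\le N\le\tau_0^2$, so $X_0\le5$.

Let $e\ge1$, and condition on everything before step ii) of epoch $e-1$. Write $r_i$ and $p_i$ for the values at that moment. Since step ii) takes no rounds, $t_e$ is already determined. By Assumption 1, so is $\Psi_e$.

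If $\xi_i$ indicates that agent $i$ fires, then $r_i^e=(1-\xi_i/p_i)r_i$. These vectors are conditionally independent and have mean zero. Moreover,

$$\mathbb E\|r^e_i\|^2=(1/p_i-1)\|r_i\|^2\le\tau_{e-1}^2=4\tau_e^2 .$$

The cross terms vanish, and so

$$\mathbb E\|\Psi_er^e\|_F^2=\sum_i\|\Psi_e\mathbf e_i\|^2\;\mathbb E\|r_i^e\|^2\le4\tau_e^2R(KD).$$

Removing the conditioning proves the claim. ∎

Let $A_e$ be the sum of $m$ over the passes executed in epoch $e$, and let $H_e$ be the number of firings in that epoch.

*Lemma 5:* $\ \mathbb EH_e\le\mathbb EA_e\le3(K+8\,\mathbb EX_e)$.

*Proof.* Condition on the history up to the start of the epoch. This determines $X_e$. Let $m_0$ be the least power of two with $m_0\ge\max\{K,4X_e\}$. Then $m_0\le K+8X_e$.

By (8), an executed pass $m\ge m_0$ raises a flag with conditional probability at most $X_e/m\le1/4$. Hence pass $2^jm_0$ is executed with probability at most $4^{-j}$. The conditional mean of $A_e$ is therefore at most

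$$m_0+\sum_{j\ge0}2^jm_04^{-j}=3m_0 .$$

For the first inequality, suppose pass $m$ is executed, and let $\rho=\sum_ip_i$ at its end. If the loop ends there, the mean number of firings is $\rho$, because the firing coins are independent of the flags.

If $m<\bar N$, the loop ends there with probability $\prod_i(1-p_i/m)\le\exp(-\rho/m)$. The pass then contributes at most $\rho\exp(-\rho/m)\le m$ to the mean of $H_e$. If $m\ge\bar N$, it contributes $\rho\le N\le m$. Summing over the executed passes gives $\mathbb EH_e\le\mathbb EA_e$. ∎

We can now state the main result of this section.

*Theorem 1:* Under Assumptions 1–2, steps i)–iii) solve the summation problem for every outcome of the coins. Messages have $n+O(1)$ words, and each agent stores $O(n)$ numbers. The expected number of rounds is $O(T^*\Lambda)$.

*Proof.* Lemma 3 gives the accuracy and the message size, and the storage bound is immediate.

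Epoch $e$ lasts at most $2DA_e$ rounds, and step iii) lasts at most $D(1+\sum_eH_e)$ rounds. By Lemmas 4–5 and $R\ge1$, the expected total is at most

$$D+9(J+1)D\big(K+88R(KD)\big).$$

Let $s$ attain the minimum in (3), and let $K$ be the least power of two with $KD\ge s$. Then $KD\le2s+D$ and $R(KD)\le R(s)$. Since $J+1=O(\Lambda)$, the bound follows. ∎

*Remark 2:* Integers of magnitude at most $U$ are summed *exactly* by dividing them by $U$, taking $\epsilon=1/(3U)$, and rounding the rescaled output. In particular, the agents can compute $N$, and hence averages.

*Remark 3:* Independence between the switching and the coins is needed only for the time bound. Lemma 3 holds even if the balanced digraphs are chosen in response to the agents' states.

## IV. Convergence Time and Distributed Optimization

We now estimate $T^*$. The first estimate replaces the algebraic connectivity by any higher eigenvalue. The eigenvectors may change arbitrarily between rounds.

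*Theorem 2:* Let Assumptions 1–2 hold. Suppose $1\le k<N$ and $\lambda_{k+1}(\mathcal L^{\rm s}(t))\ge\lambda>0$ for all $t$. Then the expected summation time is

$$O\Big(\Big(\frac{\log N}{\lambda}+kD\Big)\Lambda\Big).$$

The algorithm uses neither $k$ nor $\lambda$.

*Proof.* By (2) and the min–max principle, $\sigma_j(P(t))^2\le1-\lambda_j(\mathcal L^{\rm s}(t))$. Lemma 2 then gives $R(s)\le k+N\exp(-\lambda s)$. With $s=\lceil\lambda^{-1}\ln N\rceil$ we obtain $T^*\le s+(k+1)D$. Now apply Theorem 1. ∎

For a worst-case estimate, we use the fact that a large subspace contains a vector with a high peak, and that consensus flattens peaks quickly. Call $x\in\mathbb R^N$ *$\theta$-peaked* if

$$\|x\|=1,\qquad\max_ix_i\ge\theta\ge2/\sqrt N .$$

For such a vector, the number $\nu$ of entries exceeding $\theta/2$ satisfies

$$1\le\nu<4/\theta^2\le N.\tag{9}$$

*Lemma 6:* Let $c>0$. Suppose every product $\Phi$ of $B$ consecutive matrices $P(t)$ satisfies $1-\|\Phi x\|^2\ge c\,\theta^4$ for all $\theta$ and all $\theta$-peaked $x$. Then, for every integer $\ell\ge1$,

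$$R(\ell B)\le3+\frac{N}{\sqrt{c\ell}},\qquad\text{and}\qquad T^*=O\big(B+D+(B/c)^{1/3}(ND)^{2/3}\big).\tag{10}$$

*Proof.* Let $4\le j\le N$, and let $\Pi$ be the orthogonal projector onto the span of the first $j$ right singular vectors of $\Phi$. Its trace is $j$, so $\Pi_{ii}\ge j/N$ for some $i$.

The unit vector $x=\Pi\mathbf e_i/\|\Pi\mathbf e_i\|$ has $x_i=\sqrt{\Pi_{ii}}$, so it is $\sqrt{j/N}$-peaked. Hence

$$\sigma_j(\Phi)^2\le\|\Phi x\|^2\le1-cj^2/N^2 .$$

Applying Lemma 2 to $\ell$ consecutive windows gives

$$R(\ell B)\le3+\int_0^\infty\exp(-c\ell v^2/N^2)\,dv\le3+\frac N{\sqrt{c\ell}} .$$

For the bound on $T^*$, take $s=\ell B$ in (3) with $\ell=\lceil c^{-1/3}(ND/B)^{2/3}\rceil$. ∎

*Theorem 3:* Under Assumptions 1–3, the expected summation time is

$$O\Big(\big(B+D+(B/\alpha)^{1/3}(ND)^{2/3}\big)\Lambda\Big).$$

In particular, if $\bar N=O(N)$ and $D=B\bar N$, it is $O\big(B\alpha^{-1/3}N^{4/3}\log(N/\epsilon)\big)$.

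*Proof.* We verify the hypothesis of Lemma 6 with $c=\alpha/32$. Let $x$ be $\theta$-peaked, and number the agents so that $x_1\ge\dots\ge x_N$. We first reproduce an inequality from [5]:

$$1-\|\Phi x\|^2\ge\frac\alpha2\sum_{d=1}^{N-1}(x_d-x_{d+1})^2.\tag{11}$$

Let $y(t+1)=P(t)y(t)$ be the trajectory that starts from $x$ at the beginning of the window. Let $t_d$ be the first round of the window with an edge, in either direction, between $\{1,\dots,d\}$ and its complement. Before that round, each side forms convex combinations of its own values. Thus $y_i(t_d)\ge x_d$ for $i\le d$, and $y_j(t_d)\le x_{d+1}$ for $j>d$.

For an edge of round $t$ with endpoints $i<j$, put $I=\{d:\ i\le d<j,\ t_d=t\}$. If $I$ is nonempty, then

$$y_i(t)-y_j(t)\ge x_{\min I}-x_{1+\max I}\ge\sum_{d\in I}(x_d-x_{d+1}).$$

The summands are nonnegative, so the square of the left side is at least the sum of their squares. Every $d$ belongs to $I$ for some edge and round. Summing (2) over the window proves (11).

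By (9), $x_{\nu+1}\le\theta/2$, while $x_1\ge\theta$. The Cauchy–Schwarz inequality gives

$$\sum_{d\le\nu}(x_d-x_{d+1})^2\ge\frac{\theta^2}{4\nu}\ge\frac{\theta^4}{16}.$$

The result follows from (11), Lemma 6 and Theorem 1. ∎

Large degrees force $\alpha$ to be small. On undirected graphs, a different mixing round removes this dependence. Like the load-balancing rule of [5], it uses several exchanges over the same graph.

*Theorem 4:* Consider a sequence of connected undirected graphs that is independent of the coins, and let each round allow three broadcast exchanges. Under Assumption 2, the conclusions of Theorem 1 hold, for a modified mixing round, with expected time $O((D+(ND)^{2/3})\Lambda)$. For $D=\bar N=O(N)$, this is $O(N^{4/3}\log(N/\epsilon))$, whatever the degrees.

*Proof.* See the appendix. ∎

The exponent $4/3$ arises because step iii) serves one holder at a time. After only a linear number of mixing rounds per epoch, there are about $\sqrt N$ holders per epoch. Network coding can serve them together.

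*Theorem 5:* Let Assumptions 1–3 hold, with $\alpha$ and $B$ known and $D=B\bar N$. The summation problem can be solved with probability at least $0.9$ in $O(B\bar N\Lambda)$ rounds. Messages have $n+O(\Lambda\sqrt{\bar N/\alpha})$ words, and each agent stores $O(\Lambda\sqrt{\bar N/\alpha})$ messages.

*Proof.* Replace step i) by $D$ mixing rounds without flags. Then (8) and Lemma 4 apply with $K=1$, and (10) gives $R(D)\le3+6\sqrt{\bar N/\alpha}$. The number $H$ of holders therefore has mean at most $75(J+1)\sqrt{\bar N/\alpha}$. Put

$$h=\min\big\{\bar N,\ \lceil1500(J+1)\sqrt{\bar N/\alpha}\,\rceil\big\}.$$

By Markov's inequality, $H\le h$ with probability at least $0.95$. Condition on such an outcome.

Choose a word-sized prime $q\ge80$ large enough that the labels, and the possible grid coordinates of the deposits, embed injectively in $\mathbb F_q$. A holder $i$ with label $\zeta$ forms the packet $(1,\zeta,\dots,\zeta^h,[b_i])$. For $2B(\bar N+h)$ rounds, every agent broadcasts a uniformly random element of the span of the packets it has. It stores only a basis of that span.

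We follow the analysis of [11]. Every packet is a combination of the original ones, with a coefficient vector $\gamma\in\mathbb F_q^H$. For nonzero $y\in\mathbb F_q^H$, say that an agent *detects* $y$ if it has a packet with $\gamma^Ty\ne0$. Initially some holder detects $y$.

Until all agents detect $y$, each window of $B$ rounds contains an edge leaving the set of agents that detected it at the start of the window. That set therefore grows with conditional probability at least $1-1/q$. If it is incomplete at the end, at least $\bar N+2h$ of the $2(\bar N+h)$ windows failed. A union bound over these windows and over $y$ bounds the probability of any such event by

$$q^h\,4^{\bar N+h}q^{-\bar N-2h}\le4/q\le0.05 .$$

Outside this event, every agent has the whole span.

Any $h+1$ distinct Vandermonde headers are linearly independent. Hence the span contains a packet with header $(1,\zeta,\dots,\zeta^h)$ exactly when $\zeta$ labels a holder, and that packet is unique. Every agent thus recovers $\sum_i[b_i]$. The accuracy follows as in Lemma 3. ∎

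*Remark 4:* On a directed cycle that is present once every $B$ rounds, information needs $\Omega(BN)$ rounds to travel around. For $\bar N=O(N)$, the time in Theorem 5 is therefore optimal up to the factor $\Lambda$, even among algorithms with unbounded messages. When $n\ge\Lambda\sqrt{\bar N/\alpha}$, the header costs only a constant multiple of one vector.

We return to problem (1). Because all agents obtain the *same* sum, they evaluate their gradients at the same point. No convexity of the local costs is then needed.

*Corollary 1:* Let Assumptions 1–2 hold, or the hypotheses of Theorem 4. Let each $f_i$ be continuously differentiable. Let $F$ be $\mu$-strongly convex with $M$-Lipschitz gradient and minimizer $z^*$. Suppose the agents know $\mu$, $M$ and a common point $z_0$, and that $\kappa=M/\mu\ge2$. Put

$$C=2\big(\sqrt{F(z_0)-F(z^*)}+2/\sqrt\mu\big)^2,$$

and let $G\ge1$ bound all $\|\nabla f_i\|$ on the ball of radius $3\sqrt{2C/\mu}$ about $z^*$. For $0<\varepsilon\le C/2$, the agents reach a common $z$ with $F(z)-F(z^*)\le\varepsilon$ in an expected number of rounds

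$$O\big(T^*\sqrt\kappa\,\log^2(\bar N\kappa GC/\varepsilon)\big).$$

*Proof.* Let $\beta=1-\kappa^{-1/2}$ and $v_0=z_0$. Every agent runs the accelerated iteration

$$z_j=v_{j-1}-g_j/M,\qquad v_j=z_j+\frac{\sqrt\kappa-1}{\sqrt\kappa+1}(z_j-z_{j-1}).$$

To compute $g_j$, the agents first find by flooding the least integer $a\ge0$ with $\max_i\|\nabla f_i(v_{j-1})\|\le2^a$. They then sum the gradients scaled by $2^{-a}$, with an accuracy ensuring

$$\|g_j-\nabla F(v_{j-1})\|\le\delta_j\triangleq\beta^{j/2}/j^2 .$$

For such gradient errors, [21, Proposition 4] gives

$$F(z_j)-F(z^*)\le2\beta^j\Big(\sqrt{F(z_0)-F(z^*)}+\mu^{-1/2}\sum_{l=1}^j\beta^{-l/2}\delta_l\Big)^2\le C\beta^j .$$

Thus $\lceil\sqrt\kappa\ln(C/\varepsilon)\rceil$ iterations suffice. By strong convexity, every $v_j$ lies in the stated ball, so $2^a\le2G$. During these iterations, $\log(1/\delta_j)=O(\log(\kappa C/\varepsilon))$. The bound of Theorem 1 is uniform in the starting round, so it applies to each call. ∎

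## V. Illustrative Examples

*Two communities.* Split the agents into two fixed halves. In every round, each half carries an arbitrary weight-balanced digraph whose symmetrized Laplacian has gap at least a constant $\lambda_0$. The halves are joined by one edge in each direction, and the endpoints of these edges may change every round. Take the two edges to be opposite and of equal weight, and let Assumption 1 hold.

At most one unit of weight crosses between the halves per round. Ordinary consensus therefore needs $\Omega(N)$ rounds to average the indicator of one half.

A flood grows geometrically within a half until it covers most of it, and the uninformed part then shrinks geometrically. So $D=O(\log N)$ is admissible. Adding the bridge cannot decrease Laplacian eigenvalues, so $\lambda_3(\mathcal L^{\rm s}(t))\ge\lambda_0$. Theorem 2 with $k=2$ gives the exact sum of polynomially bounded integers in $O(\log^2N)$ expected rounds. No agent needs to know the partition.

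*A directed cycle.* With all weights equal to $1/2$, each column of $P^s$ is a binomial distribution reduced modulo $N$. Hence

$$R(s)\ge N\binom{2s}{s}4^{-s}\ge\frac N{2\sqrt s}.$$

Since $D\ge N-1$, we get $T^*=\Omega(N^{4/3})$. The exponent in our estimate of $T^*$ is therefore sharp. This is not a lower bound for other algorithms.

## VI. Conclusions

On weight-balanced digraphs that switch independently of the agents' coins, random high-gain withdrawals make the summation time depend on the *number* of slow directions and on a known flooding bound. The rate of the slowest direction no longer determines it. With bounded-below weights, bounded connectivity windows and $N$ known within a constant factor, this lowers the worst-case exponent from $2$ to $4/3$ with short messages, and to $1$ with headers of size $\tilde O(\sqrt N)$. It remains open whether nearly linear time is possible with short messages, and whether the time bounds survive switching that reacts to the agents' states.

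## Appendix: Proof of Theorem 4

Let $d_i$ be the degree of agent $i$ in the current graph. Put $a_{ii}=1/2$, put $a_{ij}=1/(2d_i)$ for each neighbor $j$ of $i$, and put $a_{ij}=0$ otherwise. Define $P$ by

$$c_j=\sum_ia_{ij},\qquad y_j=\frac1{c_j}\sum_ia_{ij}x_i,\qquad(Px)_i=\sum_ja_{ij}y_j .$$

With $A=(a_{ij})$, we have $P=A\,\mathrm{diag}(c_j)^{-1}A^T$. This matrix is symmetric, positive semidefinite and doubly stochastic.

*Implementation.* The first exchange reveals the degrees. In the second, agent $i$ broadcasts $d_i$ and $[r_i]$, from which agent $j$ computes $c_j$ and $y_j$ with $x=[r]$. In the third, agent $j$ broadcasts $[y_j]$. The update is

$$r_i\leftarrow r_i-[r_i]+\sum_ja_{ij}[y_j]+c_i(y_i-[y_i]).$$

It preserves $\sum_ir_i$, because $\sum_jc_jy_j=\sum_i[r_i]$. Each row differs from that of $Pr$ by at most $N+3$ times the rounding tolerance. Refining the grid by the factor $\bar N+3$ therefore gives (7).

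Section III uses only (7) and the fact that the matrices are doubly stochastic and independent of the coins. It thus suffices to verify the hypothesis of Lemma 6 with $B=1$ and $c=1/768$.

*Dissipation.* Let $x$ be $\theta$-peaked. The eigenvalues of $P$ lie in $[0,1]$, so

$$1-\|Px\|^2\ge1-x^TPx=\sum_{i,j}a_{ij}(x_i-y_j)^2\triangleq V .$$

For neighbors $i$ and $j$, put $V_{ij}=a_{ij}(x_i-y_j)^2+a_{jj}(x_j-y_j)^2$. By the Cauchy–Schwarz inequality,

$$(x_i-x_j)^2\le(2d_i+2)V_{ij}.\tag{12}$$

Any family of terms $V_{ij}$ with distinct indices $j$ has sum at most $V$.

Let $\mathcal S=\{i:x_i>\theta/2\}$, so that $|\mathcal S|=\nu$. Let $\mathcal Z$ consist of the agents that lie outside $\mathcal S$ or have degree at least $2\nu$. It is nonempty by (9). Choose $i_0$ with $x_{i_0}\ge\theta$, and a shortest path $i_0,\dots,i_\ell$ from $i_0$ to $\mathcal Z$.

*Case 1: $x_{i_\ell}>3\theta/4$.* Then $i_\ell$ has degree $d\ge2\nu$, so at least $d/2$ of its neighbors lie outside $\mathcal S$. Summing (12) over those neighbors gives

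$$\frac d2\cdot\frac{\theta^2}{16}\le(2d+2)V\le4dV .$$

Since $\theta\le1$, we obtain $V\ge\theta^2/128\ge\theta^4/128$.

*Case 2: $x_{i_\ell}\le3\theta/4$.* Then $\ell\ge1$. The agents $i_0,\dots,i_{\ell-1}$ lie outside $\mathcal Z$. Hence $\ell\le\nu$ and $d_{i_{\ell-1}}<2\nu$.

By minimality of the path, all neighbors of $i_0,\dots,i_{\ell-2}$ lie in $\mathcal S$. Any vertex is adjacent to at most three vertices of a shortest path. The degrees of $i_0,\dots,i_{\ell-2}$ therefore sum to at most $3\nu$. Applying (12) along the path, followed by Cauchy–Schwarz, gives

$$\frac{\theta^2}{16}\le(x_{i_0}-x_{i_\ell})^2\le V\sum_{l<\ell}(2d_{i_l}+2)\le12\nu V .$$

By (9), $V\ge\theta^4/768$.

In both cases the hypothesis of Lemma 6 holds, which completes the proof. ∎
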